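# The Forward-Pass Complexity of Uncertainty Decomposition via Bayesian Predictive Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transformer that outputs predictive distributions defines a posterior: the law of its limiting prediction when it is fed its own samples. Fortini, Ng, Petrone, Rousseau and Wei approximate this posterior by a Gaussian with variance of order $n^{-\gamma}$, using $n$ forward passes on a context of length $n$. Their guarantee is asymptotic, and they leave open how to check it. We determine the cost of a finite-sample guarantee. When changes in the log-predictions have $p$ moments at their natural scale, the optimal number of passes is $n^{(1-\gamma)p/(2p-2)}$, up to logarithms. The lower bound covers every adaptive algorithm and holds for exact martingales satisfying all hypotheses of the predictive central limit theorem (CLT). The matching algorithm needs neither a martingale nor a Gaussian limit. At $\gamma=1$ its number of passes does not grow with $n$. Causal masking lowers the exponent to $(1-\gamma)/2$ for every $p$, and no further.

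## 1 Introduction

A Bayes-filtered transformer (BFT) is trained to imitate a posterior predictive distribution. Bayesian predictive inference (BPI) measures its epistemic uncertainty by how far its prediction $g_n$ would still move if the context were continued with its own samples. Write $\tilde g$ for the limit. The predictive CLT of Fortini et al. [1] gives

$$\tilde g\mid z_{1:n}\approx\mathcal N(g_n,V_n/n^\gamma),\qquad V_n=\frac1n\sum_{k\le n}\frac{k^{1+\gamma}}{\gamma}(g_k-g_{k-1})^2 .$$

Computing $V_n$ takes $n$ forward passes. The result does not say whether the approximation is accurate at the observed $n$, and [1] lists finite-sample bounds and usable diagnostics as open problems. We ask how many passes any reliable method needs.

The **Beta-Bernoulli** model suggests the relevant scale. After $n$ flips, one more flip moves the prediction by about $\eta=1/n$, and $m$ flips move it by about $\eta\sqrt m$. Drawing all $m$ flips from the old prediction therefore produces a log-likelihood ratio of order $\eta m$. One pass should serve for about $1/\eta$ rows.

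At a general rate, $\eta=n^{-(1+\gamma)/2}$. This suggests that $D=n\eta=n^{(1-\gamma)/2}$ passes suffice to double the context. But errors accumulate: $q$ uncorrected blocks incur Kullback–Leibler divergence of order $D^2/q$, which suggests $D^2$ passes. We show that the answer is $D^{p/(p-1)}$, where $p$ is the number of controlled moments.

| Control on predictive changes | Ordinary passes | Causal passes |
|---|---|---|
| Log-predictions, two moments | $n^{1-\gamma}$ | $n^{(1-\gamma)/2}$ |
| Log-predictions, $p$ moments | $n^{(1-\gamma)p/(2p-2)}$ | $n^{(1-\gamma)/2}$ |
| Log-predictions, sub-Gaussian | $n^{(1-\gamma)/2}$ | $n^{(1-\gamma)/2}$ |
| Regression CDFs only, $\gamma=1$ | $n$ | $n$ |

*Table 1. Optimal number of passes for recovering the posterior to fixed accuracy, up to logarithms. A causal pass returns predictions for all prefixes at once.*

**Contributions.**

- **A lower bound for every black-box method.** Below these budgets, no algorithm can tell a rule whose CLT interval has posterior coverage 95% from one whose coverage is any prescribed smaller positive constant (Theorem 5.3).
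- **Matching algorithms.** We simulate the rule's own continuation with a finite-sample total variation guarantee (Theorem 5.1). With causal passes the simulation is exact and needs no knowledge of $\gamma$ (Theorem 5.2).
- **A setting where $n$ passes are optimal.** If only predictive CDFs are controlled, as in the regression theory of [1], linear cost is unavoidable. This holds even for row-invariant rules at $\gamma=1$ (Proposition 5.5).

**Outline.** Section 2 fixes the setting and Section 3 discusses earlier work. Section 4 describes the constructions, and Section 5 states the results. The appendices contain the proofs.

## 2 Background

**Predictive rules.** Rows are pairs $Z_k=(X_k,Y_k)$. A predictive rule assigns a law for the next label to each finite context and covariate $x$. Its value on $Z_{1:k}$ is $P_k(x,\cdot)$. Except in Proposition 5.5, this law has a strictly positive density $f_k(y\mid x)$ with respect to a fixed measure.

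Covariates follow a known law and do not react to labels, as in [1, Theorem 5.2(iv)], so they can be drawn in advance. Drawing the labels successively from the rule gives a *rollout*. Unless stated otherwise, $\mathbb P$, $\mathbb E$ and $\|\cdot\|_p$ refer to a rollout from the observed context $z_{1:n}$.

Fix a test covariate $x^*$ and an event $A$, and put

$$g_k=P_k(x^*,A),\qquad \Delta_k=g_k-g_{k-1},\qquad b_k=\mathbb E[\Delta_k\mid Z_{1:k-1}].$$

The epistemic variance is $\operatorname{Var}(\tilde g)$. Our target is the rescaled posterior

$$\Pi_n=\mathcal L\big(n^{\gamma/2}(\tilde g-g_n)\mid z_{1:n}\big).$$

**The predictive CLT.** Call a rule *CLT-regular* if it satisfies the hypotheses of [1, Theorems 5.1, 5.3 and C.1] at the test pair. Our examples have compact label spaces, predictions that do not depend on $x$, and $b_k=0$. Their drift is summable at every threshold, and the test threshold is a continuity point of the limiting CDF. For such rules it suffices to check that, for some rule-dependent constant $C$,

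$$|\Delta_k|\le Ck^{-(1+\gamma)/2},\qquad \gamma^{-1}k^{1+\gamma}\,\mathbb E[\Delta_{k+1}^2\mid Z_{1:k}]\to V>0\quad\text{a.s.}\tag{1}$$

**Access to the rule.** In an *ordinary pass*, an algorithm submits any context and receives its predictive laws at all covariates. In a *causal pass*, it also receives those of every prefix. These model the encoder and decoder architectures discussed in [1, Appendix B]. Contexts may be synthetic and chosen adaptively. Computation between passes is free.

## 3 Related Work

Predictive Monte Carlo [2, 3] evaluates the rule once per simulated row, and has been applied to TabPFN in this form [4]. Its cost can be reduced by replacing part of the rollout with a Gaussian [5], replacing the dynamics with a copula [6], or using the CLT of [1]. For an exactly exchangeable rule, a repeated covariate reveals the posterior variance of the latent conditional probability [7]. Strebl and Jahn [8] develop this identity for tabular models. Our lower bound shows that no such shortcut extends to general martingale rules. We know of no earlier query lower bound for estimating a BPI posterior.

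The closest algorithms come from generative sampling. Building on speculative decoding [9] and parallel sampling via counting [10], Anari et al. [11] use product proposals, sequence-level rejection and recursive halving. They sample $n$ coordinates of an any-order model in $\tilde O(\sqrt n)$ rounds, with $O(n\log n)$ marginal queries. We use the same kind of proposal, and our causal sampler is close to theirs in spirit. Our ordinary sampler reduces the *total* number of contexts evaluated, under a regularity condition and without a consistent any-order oracle.

Freezing dynamics over a block is the idea of tau-leaping [12]. Rejection without evaluating the whole likelihood ratio appears in exact diffusion simulation [13] and factorised Metropolis algorithms [14]. Chen et al. [15] combine it with clipping. We apply these devices to a dyadic factorisation of the rollout likelihood.

Query lower bounds for diffusion sampling [16, 17] hide information in narrow windows of noise levels. Our construction also uses narrow windows. Here, however, the oracle is exact, its predictions must form a martingale, and the algorithm need only estimate one number.

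## 4 Methodology

**A quantitative signed condition.** Define

$$d_{jk}(x)=\sup_y\big|\log f_k(y\mid x)-\log f_j(y\mid x)\big|.$$

**Definition 4.1.** Let $\gamma\in(0,1]$, $2\le p<\infty$ and $K\ge1$. Condition $(H_p)$ holds at $z_{1:n}$ if, for all $n\le j<k<i$ and for both $x=x^*$ and $x=X_i$,

$$\|d_{jk}(x)\|_p\le K\Big(\sum_{l=j+1}^k l^{-1-\gamma}\Big)^{1/2}.$$

The sub-Gaussian condition $(H_\infty)$ means that $(H_q)$ holds with constant $K\sqrt q$ for every finite $q\ge2$.

Since $|g_k-g_j|\le d_{jk}(x^*)$, the limit $\tilde g$ exists in $L^2$. For finite $p$ and $N\ge n$,

$$\|\tilde g-g_N\|_p\le K\gamma^{-1/2}N^{-\gamma/2}.\tag{2}$$

To relate this to [1], take i.i.d. covariates and finitely many classes with probabilities bounded below. By Lemma A.1, $(H_p)$ follows if, uniformly over covariates and classes,

$$\|\Delta_k\|_p\lesssim k^{-(1+\gamma)/2},\qquad \Big\|\sum_{l=j+1}^k b_l\Big\|_p\lesssim\Big(\sum_{l=j+1}^k l^{-1-\gamma}\Big)^{1/2}.$$

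Like the signed conditions of [1], this allows drifts to cancel. It constrains every window, but permits the drift to be as large as the noise.

**The block sampler.** Number the rows of a block $1,\dots,m$, where $m$ is a power of two. Fix $L\ge1$ and put $r=\max(1,m2^{-L})$. Consider the dyadic intervals $I=(a,c]\subseteq(0,m]$ of length at least $2r$. With $b$ the midpoint of $I$, set

$$S_I=\sum_{b<i\le c}\log\frac{f_b(Y_i\mid X_i)}{f_a(Y_i\mid X_i)},\qquad \delta_I=\frac{|I|}{mL}.$$

Each $S_I$ costs two passes, and $\sum_I\delta_I\le1$. Let $\bar S_I$ be $S_I$ clipped to $[-\delta_I,\delta_I]$. Repeat the following until acceptance.

1. Draw all $m$ labels independently from $f_0(\cdot\mid X_i)$.
2. Draw independent uniform variables $U_I$.
3. Accept if $U_I\le\exp(\bar S_I-\delta_I)$ for every $I$. Evaluate $S_I$ only when $U_I>e^{-2\delta_I}$, since the test otherwise holds automatically.

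A trial evaluates at most two intervals on average and succeeds with probability at least $e^{-2}$. A block therefore costs at most $1+4e^2<31$ passes in expectation, whatever its length.

**The hard rules.** In a few secret windows, the prediction makes a short excursion, and the rule checks whether the labels followed it. Later volatility changes only if every check succeeds. A true rollout passes these checks with high probability.

A martingale cannot always return from an excursion, and a displacement that persists can be located by bisection. One secret window is therefore insufficient. We use logarithmically many. A constant fraction leave no displacement, and each of these can silently invalidate a synthetic context.

## 5 Forward-Pass Complexity

Throughout, $\kappa=(1-\gamma)p/(2p-2)$, with $\kappa=(1-\gamma)/2$ when $p=\infty$.

### 5.1 Simulating the predictive rule

For $N>n$, write $J=\lceil\log_2(N/n)\rceil$ and $D=KN^{(1-\gamma)/2}$.

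**Theorem 5.1.** *Assume $(H_p)$ and let $0<\varepsilon\le1/2$. A rollout to time $N$ can be sampled within total variation distance $\varepsilon$ using an expected number of ordinary passes at most*

$$CJ\,(J/\varepsilon)^{1/(p-1)}\big(\sqrt p\,D\log(DJ/\varepsilon)\big)^{p/(p-1)}$$

*if $p<\infty$, and at most $CJD\log^2(DJ/\varepsilon)$ if $p=\infty$. Here $C$ is absolute.*

For sub-Gaussian rules at $\gamma=1$, the cost is thus nearly logarithmic in $N/n$.

**Theorem 5.2.** *There is an algorithm using causal passes, with no tuning parameters, that samples a rollout to time $N$ exactly. Under $(H_2)$ it uses at most $CJD\log(2N)$ passes in expectation.*

### 5.2 The lower bound

**Theorem 5.3.** *Fix $\gamma\in(0,1)$, $p\in[2,\infty]$ and $\sigma>1$. Put $K=8\sigma\sqrt p$, or $K=8\sigma$ if $p=\infty$. For every large $n$ there are rules $\mathsf R_0,\mathsf R_1$, depending on a random key, with binary labels and i.i.d. binary covariates. The following hold uniformly over a key-independent set of contexts $z_{1:n}$ that has probability at least $0.99$ under both rules.*

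*(i) For every key, both rules are martingales, are CLT-regular, and satisfy $(H_p)$ with constant $K$.*

*(ii) Uniformly in the key, $V_n\to1$ for both rules. Weakly and in second moment, $\Pi_n\to\mathcal N(0,1)$ under $\mathsf R_0$ and $\Pi_n\to\mathcal N(0,\sigma^2)$ under $\mathsf R_1$.*

*(iii) An algorithm making at most $n^\kappa/\log^6n$ ordinary passes receives identical answers from the two rules with probability $1-o(1)$, over the key and its own randomness. For $p=\infty$ this also holds for causal passes.*

The interval $g_n\pm1.96\sqrt{V_n/n^\gamma}$ has limiting posterior coverage $0.95$ under $\mathsf R_0$ and $2\Phi(1.96/\sigma)-1$ under $\mathsf R_1$. No diagnostic within the budget can distinguish these cases.

### 5.3 The optimal number of passes

Let $\mathsf Q_n$ be the smallest worst-case number of ordinary passes that suffices for the following task. Given $\gamma,p,K$, the context and the covariate law, return a law within Wasserstein-1 distance $\varepsilon$ of $\Pi_n$. The success probability must be at least $2/3$ whenever $(H_p)$ holds. Define $\mathsf Q_n^{\rm c}$ likewise for causal passes.

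**Theorem 5.4.** *Fix $p\in[2,\infty]$, $0<\varepsilon\le1/3$ and $K\ge16\sqrt p$, or $K\ge16$ if $p=\infty$. If $\gamma=1$, then $\mathsf Q_n$ and $\mathsf Q_n^{\rm c}$ are bounded in $n$. If $0<\gamma<1$, then for large $n$,*

$$\frac{n^\kappa}{\log^6n}\le\mathsf Q_n\le Cn^\kappa\log^2n,\qquad \frac{n^{(1-\gamma)/2}}{\log^6n}\le\mathsf Q_n^{\rm c}\le Cn^{(1-\gamma)/2}\log n,$$

*where $C=C(\gamma,p,K,\varepsilon)$. For $p>2$, the same bounds hold for estimating $n^\gamma\operatorname{Var}(\tilde g)$ to within $\varepsilon$.*

**Checking the CLT.** Comparing the returned law with $\mathcal N(0,V_n)$ measures the error of the Gaussian approximation to within $\varepsilon$. This checks the conclusion of the CLT at the observed context, without estimating any one-step drift. All submitted contexts have length $O(n)$. With quadratic attention and $\gamma=1$, the total cost at fixed accuracy is $O(n^2)$, against $O(n^3)$ for $V_n$.

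The last result shows that control of CDFs cannot replace control of log-predictions.

**Proposition 5.5.** *Fix $\gamma=1$ and $\sigma>1$. For each large $n$ there are a random pair of row-invariant rules, with labels in $[0,1]$ and no covariates, and a common context of length $n$ with the following properties.*

*(i) Both rules are CLT-regular at $A=[0,1/2]$. Both satisfy $(H_\infty)$ with Kolmogorov distance in place of $d_{jk}$ and a constant depending only on $\sigma$.*

*(ii) Their values of $n\operatorname{Var}(\tilde g)$ tend to $1/4$ and $\sigma^2/4$.*

*(iii) Any algorithm making at most $n$ causal passes almost surely receives identical answers from them.*

Ordinary rollouts attain the matching bound $O(n)$.

## 6 Conclusion

**Summary.** Under $(H_p)$, the $n$ passes of [1] can be replaced by about $n^\kappa$ passes, with a finite-sample guarantee. The exponent is optimal even when the rule is known to satisfy the predictive CLT. Causal masking removes the extra cost of rare large updates.

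**Limitations.** Condition $(H_p)$ is not implied by the signed conditions, and we have not tested it on a trained network. Unlike $V_n$, the samplers need a covariate law and contexts longer than the observed one. The lower bounds are minimax: the hard rules depend on $n$ and are not exchangeable. They do not contradict the consistency of $V_n$ for a fixed rule.

**Outlook.** The bound for ordinary passes extends to row-invariant rules if covariates need not be identically distributed. Take $X_k=\pm(1+2^{-k})$, sort each context by decreasing $|x|$ with fixed tie-breaking, and apply our rules to the signs and labels. For row-invariant classifiers with i.i.d. covariates and $\gamma<1$, the optimal exponent remains open.

## Appendix A. Proof preliminaries

**Lemma A.1** (Rio [18]). *For martingale differences $\chi_i\in L^p$ and $2\le p<\infty$,*

$$\Big\|\sum_i\chi_i\Big\|_p^2\le(p-1)\sum_i\|\chi_i\|_p^2 .$$

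By Doob's inequality, the largest absolute partial sum has at most twice the norm of the full sum.

Let $\mathcal G_t$ be generated by all covariates and the labels up to time $t$.

**Lemma A.2.** *For $j\le k<i$, let $\ell=\log(f_k/f_j)(Y_i\mid X_i)$. With distances evaluated at $X_i$,*

$$|\ell|\le d_{jk},\qquad |\mathbb E[\ell\mid\mathcal G_{i-1}]|\le2d_{jk}(d_{jk}+d_{k,i-1}).$$

*Proof.* The first bound is the definition of $d_{jk}$. Since $\min(f_j,f_k)\ge e^{-d_{jk}}f_j$, we have $\int|f_k-f_j|\le2d_{jk}$. Nonnegativity of Kullback–Leibler divergence gives

$$0\le\int f_k\log\frac{f_k}{f_j}\le\int(f_k-f_j)\log\frac{f_k}{f_j}\le2d_{jk}^2 .$$

Integrating against $f_{i-1}$ instead of $f_k$ changes the first integral by at most $2d_{k,i-1}d_{jk}$. ∎

**Lemma A.3.** *Suppose a sequence is generated by kernels $P^1,P^2,\dots$ and an approximation by kernels $\bar P^1,\bar P^2,\dots$. The total variation distance between their laws is at most $\sum_j\mathbb E\,\mathrm{TV}(P^j,\bar P^j)$, with the past distributed under the first law.*

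*Proof.* Couple the kernels maximally while the histories agree, and sum the probabilities of a first disagreement. ∎

## Appendix B. Proofs

### B.1 Proof of Theorem 5.1

Let $p<\infty$. Consider one block, indexed as in Section 4, on which $\|d_{jk}(X_i)\|_p\le\eta\sqrt{k-j}$. Put

$$\theta=4\sqrt p\,\eta mL,$$

and suppose $\theta\le1$. Conditionally on $\mathcal G_0$, let $P$ be the true law of the block, $Q$ the product proposal, and $\bar P$ the output law. Let $R_t$ be the likelihood ratio of $P$ to $Q$ on the first $t$ labels.

**Step 1: factorisation.** Let $S_I(t)$ be the part of $S_I$ with $i\le t$. Put $o(i)=r\lfloor(i-1)/r\rfloor$ and

$$S_0(t)=\sum_{i\le t}\log\frac{f_{i-1}(Y_i\mid X_i)}{f_{o(i)}(Y_i\mid X_i)}.$$

Descend through the dyadic intervals containing $i$. The left endpoint starts at $0$ and ends at $o(i)$. It moves from $a$ to $b$ exactly when $i$ lies in the right half. Telescoping gives

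$$\log R_t=S_0(t)+\sum_IS_I(t).$$

Define

$$E_t=\max_{s\le t}|S_0(s)|+\sum_I\max_{s\le t}\big(|S_I(s)|-\delta_I\big)_+ .$$

The density $d\bar P/dQ$ is proportional to $\bar R=\exp(\sum_I\bar S_I)\le e$. Moreover,

$$|\log R_t|\le1+E_t,\qquad |\log\bar R-\log R_m|\le E_m.\tag{3}$$

**Step 2: clipping error under the true law.** Split $S_I(t)$ into a martingale and its compensator, with maximal absolute values $M_I$ and $A_I$. There are $|I|/2$ terms. Each distance appearing in Lemma A.2 has $L^p$ norm at most $\eta\sqrt{|I|/2}$. With $u_I=2\sqrt p\,\eta|I|$, Lemmas A.1 and A.2 and Hölder's inequality yield

$$\|M_I\|_p\le u_I,\qquad\|A_I\|_{p/2}\le(\eta|I|)^2\le u_I^2 .$$

For $w\ge0$, $c>0$ and $s\ge1$, we have $(w-c)_+\le w^sc^{1-s}$. Since $\delta_I\le1$,

$$\mathbb E(M_I+A_I-\delta_I)_+\le u_I^p(\delta_I/2)^{1-p}+u_I^p(\delta_I/2)^{1-p/2}\le\delta_I(2u_I/\delta_I)^p=\delta_I\theta^p .$$

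The windows in $S_0$ have length at most $r-1\le m2^{-L}$. Doob's $L^2$ inequality, Lemma A.2 and $\eta m\le1/4$ give

$$\mathbb E\max_t|S_0(t)|\le2\eta m2^{-L/2}+2(\eta m)^22^{-L}\le3\eta m2^{-L/2}.$$

Consequently,

$$\mathbb EE_m\le\theta^p+3\eta m2^{-L/2}.\tag{4}$$

Also, because $p\ge2$,

$$\mathbb P\big(d_{0,i-1}(X_i)>1\text{ for some }i\le m\big)\le m(\eta\sqrt m)^p\le\theta^p.\tag{5}$$

**Step 3: transfer to the proposal.** Condition $(H_p)$ concerns only the true law, so the proposal needs a separate argument. Let $\zeta$ be the first $t\le m$ at which either $E_t>1$, or $t<m$ and $d_{0t}(X_{t+1})>1$. Let $\mathcal B$ be the event that such a time exists.

This is a stopping time for $(\mathcal G_t)$, and $\zeta\ge1$. On $\mathcal B$ we have $E_{\zeta-1}\le1$ and $d_{0,\zeta-1}(X_\zeta)\le1$. By (3), $|\log R_\zeta|\le3$. Hence

$$Q(\mathcal B)=\int_{\mathcal B}R_\zeta^{-1}\,dP\le e^3P(\mathcal B).$$

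Off $\mathcal B$, (3) gives $|\bar R-R_m|\le2E_mR_m$. Normalising $\bar R$ at most doubles its $L^1(Q)$ distance from $R_m$. Therefore

$$\mathrm{TV}(\bar P,P)\le\int|\bar R-R_m|\,dQ\le2\int E_m\,dP+(e^4+1)P(\mathcal B).$$

Average over the past, and use (4), (5) and Markov's inequality:

$$\mathbb E\,\mathrm{TV}(\bar P,P)\le C\big(\theta^p+\eta m2^{-L/2}\big).\tag{6}$$

**Step 4: block lengths.** Simulate successively the ranges $(T,2T]$ with $T=n,2n,\dots,2^{J-1}n$. After time $T$, we may take $\eta=KT^{-(1+\gamma)/2}$. Then $D_T:=T\eta$ lies in $[1,D]$. For $\varepsilon'\le1/2$, put

$$L=\lceil2\log_2(D_T/\varepsilon')\rceil,\qquad\Gamma=4\sqrt p\,D_TL,\qquad\theta_0=(\varepsilon'/\Gamma)^{1/(p-1)}.$$

Choose the largest power of two $m\ge2$ for which $\theta=\Gamma m/T\le\theta_0$. Discard any labels generated beyond $2T$. There are at most $2T/m\le4\Gamma/\theta_0$ blocks. By (6), their errors sum to at most

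$$C\big(\Gamma\theta^{p-1}+D_T2^{-L/2}\big)\le C'\varepsilon'.$$

If no such $m$ exists, then $T<2\Gamma/\theta_0$, and exact sequential sampling meets the same budget.

Take $\varepsilon'=\varepsilon/(C'J)$ and apply Lemma A.3. Each block costs fewer than 31 passes on average, and $\Gamma/\theta_0=\Gamma^{p/(p-1)}(\varepsilon')^{-1/(p-1)}$. This proves the bound for finite $p$.

For $p=\infty$, apply that bound with moment order $q=2+\log(DJ/\varepsilon)$ and constant $K\sqrt q$. The factors raised to the power $1/(q-1)$ are bounded, leaving $CJD\log^2(DJ/\varepsilon)$. ∎

### B.2 Proof of Theorem 5.2

**The algorithm.** At the current time $a$, draw all remaining labels independently from $f_a$. One causal pass gives the running likelihood ratios $R_t$ of the true continuation to this proposal. Let $\zeta$ be the first $t>a$ such that

$$t=N,\qquad\text{or}\qquad|\log R_t|>1,\qquad\text{or}\qquad d_{at}(X_{t+1})>1 .$$

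Then $R_\zeta\le e^2$. Accept the labels up to $\zeta$ with probability $R_\zeta/e^2$, and otherwise redraw. Since $R_\zeta$ is the likelihood ratio of the stopped path, the accepted segment has exactly the true law. It costs $e^2$ passes on average. Continue from $a=\zeta$.

**Counting segments.** Divide each range $[T,2T)$ into cells $[s,s+m)$, and take $\eta$ as in B.1. For $s<i\le s+m$, put

$$\omega_i=\max_{s\le j\le k<i}d_{jk}(X_i).$$

Every window is a union of at most two dyadic intervals of each length. For a fixed length, bounding the maximum by the root sum of squares gives $L^2$ norm at most $\eta\sqrt m$. Thus $\|\omega_i\|_2\le2(1+\log_2m)\eta\sqrt m$.

For a segment starting at $a$ in this cell, let $\zeta'=\min(\zeta,s+m)$ and $\Sigma=\sum_{a<i\le\zeta'}\omega_i^2$. By Lemma A.2, the martingale part of $\log R_{\zeta'}$ has conditional second moment at most $\mathbb E[\Sigma\mid\mathcal G_a]$. Its compensator is at most $2\Sigma$ in absolute value. Therefore

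$$\mathbb P(|\log R_{\zeta'}|>1\mid\mathcal G_a)\le8\,\mathbb E[\Sigma\mid\mathcal G_a].$$

Every segment starting in the cell, except the last, ends at some $\zeta<s+m$ with $|\log R_\zeta|>1$ or $\omega_{\zeta+1}>1$. The segments are disjoint, so their expected number is at most

$$1+9\sum_i\mathbb E\omega_i^2\le1+36(1+\log_2m)^2\eta^2m^2.$$

Take $m=\max\{1,\lfloor1/(\eta\log 2N)\rfloor\}$. Each cell contributes $O(1)$, trivially so when $m=1$. There are $O(D\log2N)$ cells in each of the $J$ ranges. ∎

### B.3 Proof of Theorem 5.3

**Step 1: parameters.** Reading $p/(p-1)$ as $1$ when $p=\infty$, put

$$B_0=\Big(\frac{n^{(1-\gamma)/2}}{\log^2n}\Big)^{p/(p-1)},\quad h=\big\lceil\sqrt{n/B_0}\big\rceil,\quad\tau=2h^2,\quad B=\Big\lfloor\frac n{4\tau}\Big\rfloor,\quad\lambda=\frac{\sqrt{\log n}}\tau .$$

Then $B\sim B_0/8$, $B\le n^{1-\gamma}$, $\tau\ge n^\gamma$ and $\lambda h\to0$.

If $p<\infty$, choose $\rho\in\{1/2,1/4,\dots\}$ with $100\log n\le\rho B<200\log n$. If $p=\infty$, put $\rho=1$. In both cases $\log_2(1/\rho)\le\tau$ for large $n$, and

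$$\lambda\rho^{1/p}=O\big(B^{1-1/p}n^{-1}\log n\big)=o\big(n^{-(1+\gamma)/2}\big).\tag{7}$$

**Step 2: the rules.** Covariates are independent uniform signs. The rule gives label $1$ probability $g_k$ at either covariate, starting from $g_0=1/2$. Define

$$\psi(g)=\min\{1,\,8g-2,\,6-8g\},\qquad a_k=\sqrt\gamma\,k^{-(1+\gamma)/2}\,\mathbf 1\{k>k_0\},$$

where $k_0$ is fixed so that $\sum_ka_k^2\le10^{-5}$.

*Up to time $n$,* set $\Delta_k=a_k\psi(g_{k-1})X_k$. The contexts in the theorem are those with $|g_k-1/2|\le1/16$ for all $k\le n$. By Doob's inequality, they have probability at least $0.99$. Along them $\psi=1$, so $V_n=(n-k_0)/n$.

*Between times $n$ and $2n$,* use a key that assigns an independent uniform sign $s(c)$ to each context $c$ of length less than $2n$. Put $\xi_k=s(Z_{1:k-1})X_k$. There are $B$ consecutive blocks, each with four phases of $\tau$ rows. The prediction is constant on any rows left over.

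Let $u$ be the prediction at the start of a block. If $|u-1/2|>1/8$, the prediction stays constant and the block *fails*. Otherwise the phases are as follows.

1. The prediction is constant. The block is *active* if its first $\log_2(1/\rho)$ signs $\xi_k$ are all positive. An inactive block stays constant throughout and does not fail.
2. The prediction moves by $\lambda\xi_k$ until it reaches $u\pm\lambda h$ or the phase ends.
3. The prediction is constant. The block fails if the mean of this phase's labels differs from it by at least $\lambda h$.
4. The prediction moves by $\lambda\xi_k$ until it is at $u$ or $u\pm2\lambda h$, or the phase ends.

Call a context of length at least $2n$ *clean* if none of its blocks fails.

*After time $2n$,* set

$$\Delta_k=2^{\gamma/2}v\,a_k\psi(g_{k-1})X_k .$$

Rule $\mathsf R_0$ always uses $v=1$. Rule $\mathsf R_1$ uses $v=\sigma$ on clean contexts and $v=1$ otherwise.

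**Step 3: proof of (i).** Every update is a predictable multiple of $X_k$, so both rules are martingales. For large $n$, an update involving $\psi$ changes the distance to either of $1/4$ and $3/4$ by at most half. A block moves the prediction by at most $2\lambda h=o(1)$, and only from $[3/8,5/8]$. Hence $1/4<g_k<3/4$ on every context, and $d_{jk}\le4|g_k-g_j|$.

For a fixed key, the $\xi_k$ are independent uniform signs under the rollout law. A block is therefore active with probability at most $\rho$, and $\|\Delta_k\|_p\le\lambda\rho^{1/p}$ within it. By (7),

$$\|\Delta_k\|_p\le2\sigma k^{-(1+\gamma)/2}\qquad(k>n).$$

Lemma A.1 gives $(H_p)$ with the stated constant.

After time $2n$, the increments of $\log(g_k-1/4)$ have the form $\log(1+c_kX_k)$. Here $c_k$ is predictable and $|c_k|\le\min(1/2,Ca_k)$. Since $\sum a_k^2<\infty$, the sum of these increments converges almost surely. The same holds for $\log(3/4-g_k)$. Thus $\psi(\tilde g)>0$, and (1) holds with $V=2^\gamma v^2\psi(\tilde g)^2$.

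**Step 4: proof of (ii).** We have $\sum_{k>n}\mathbb E\Delta_k^2=O(n^{-\gamma})$. By Doob's inequality, with probability $1-o(1)$ all future predictions lie in $[3/8,5/8]$, where $\psi=1$.

Given the past, the labels in a third phase are i.i.d. with mean equal to the held prediction. Hoeffding's inequality bounds the probability of failing its test by

$$2e^{-2\tau\lambda^2h^2}=2e^{-\lambda^2\tau^2}=2/n .$$

Since $B=o(n)$, the rollout is clean with probability $1-o(1)$.

By (7), $n^\gamma\mathbb E(g_{2n}-g_n)^2\to0$. Write $v_*=1$ for $\mathsf R_0$ and $v_*=\sigma$ for $\mathsf R_1$. With probability $1-o(1)$,

$$n^{\gamma/2}(\tilde g-g_{2n})=v_*(2n)^{\gamma/2}\sum_{k>2n}a_kX_k .$$

The right side tends to $\mathcal N(0,v_*^2)$ by Lindeberg's theorem. The second moment of the left side is

$$(2n)^\gamma\sum_{k>2n}a_k^2\,\mathbb E[v^2\psi(g_{k-1})^2]\to v_*^2.$$

All these bounds are uniform in the key and the context.

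**Step 5: silent failures.** For (iii), fix the algorithm's randomness and run it against $\mathsf R_0$ with a random key. The two rules answer identically until a clean context is submitted. It suffices to show that this has probability $o(1)$.

A *node* of depth $j\in\{0,\dots,B-1\}$ is any context of length $n+4\tau j$. An *edge* from it is a continuation by $4\tau$ rows. The node owns the key signs of all contexts extending it by fewer than $4\tau$ rows. Distinct nodes own disjoint sets of signs. The *displacement* of an edge is the net change in prediction along it.

Fix a starting prediction $u$ and an edge. Over the node's signs,

$$\Pr(\text{nonzero displacement})\le\rho,\qquad\Pr(\text{failure and zero displacement})\ge\rho/16.\tag{8}$$

This is immediate if $|u-1/2|>1/8$. Otherwise the $\xi_k$ along the fixed edge are independent uniform signs, and the block is active with probability $\rho$. At least one of $u\pm\lambda h$ is at distance at least $\lambda h$ from the fixed label mean of the third phase.

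A simple random walk from $0$ leaves $(-h,h)$ in mean time $h^2$. By Markov's inequality and symmetry, it exits through a prescribed side within $\tau$ steps with probability at least $1/4$. Applying this once in the second phase and once for the return to $u$ proves (8).

**Step 6: ordinary passes, $p<\infty$.** We give the algorithm extra information. Each node is *fresh*, *sealed along one edge*, or *open*. Initially all are fresh. Opening a node discloses all its signs. Process the nodes of each submitted context in order of depth, skipping those already open.

- If the context ends before completing an edge from the node, open the node.
- If the node is sealed and the context uses a different edge, open it.
- If the node is fresh and the context completes an edge, disclose whether the displacement is zero. If it is, seal the node along that edge. Otherwise open it.

The disclosed information determines the starting prediction at every visited node. It also determines the answer of $\mathsf R_0$, which does not depend on failures.

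Each disclosure concerns the signs of a single node, and the question asked is determined by earlier disclosures. By induction, the nodes' collections of signs remain conditionally independent. Those of a fresh node are uniform. Those of a sealed node are uniform conditioned on zero displacement along its edge. By (8), sealed edges therefore fail conditionally independently, each with probability at least $\rho/16$.

A pass opens at most one node for the first reason. It opens at most one for the second, because all subsequent nodes are then fresh. It opens at most $\rho B$ nodes on average for the third. After $q$ passes, Markov's inequality bounds the probability of more than $B/2$ open nodes by $2q(2+\rho B)/B$.

On the complementary event, every submitted context of length at least $2n$ uses at least $B/2$ sealed edges. Conditioning on all disclosures and taking a union bound gives

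$$\Pr(\text{some submitted context is clean})\le\frac{2q(2+\rho B)}B+q\,e^{-\rho B/32}.$$

We have $B\gtrsim n^\kappa/\log^4n$ and $100\log n\le\rho B<200\log n$. Both terms vanish for $q\le n^\kappa/\log^6n$.

**Step 7: causal passes, $p=\infty$.** Now open every node of each submitted context. This determines the predictions at all its prefixes. Let $\Lambda$ be the greatest depth of a visited node reached without a failure, initially $0$.

In a new pass, the first fresh node has depth at most $\Lambda+1$ if it is reached without a failure. All later nodes are fresh too. By (8) with $\rho=1$, each further edge fails with conditional probability at least $1/16$. A pass therefore increases $\Lambda$ by at most $16$ in expectation.

A clean context requires $\Lambda=B-1$. Within $q$ passes this has probability at most $16q/(B-1)=o(1)$. Ordinary passes reveal less, so the conclusion holds for them as well. ∎

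### B.4 Proof of Theorem 5.4

**Upper bounds.** By (2), we can choose $N/n$, independently of $n$, so that

$$n^{\gamma/2}\|\tilde g-g_N\|_2\le\varepsilon/2.$$

Let $G$ be the CDF of $n^{\gamma/2}(g_N-g_n)$. Its second moment is bounded by a constant $C_1$. The empirical CDF $\hat G$ of $\nu$ independent draws satisfies

$$\mathbb E\,W_1(\hat G,G)=\int\mathbb E|\hat G(t)-G(t)|\,dt\le\int\min\{\nu^{-1/2},\,2C_1t^{-2}\}\,dt .$$

The right side tends to zero as $\nu\to\infty$. Some $\nu$ independent of $n$ therefore gives error at most $\varepsilon/2$ with probability $0.9$.

Generate the draws by Theorem 5.1, with total variation error $1/(10\nu)$ each, or by Theorem 5.2. Abort if the number of passes exceeds ten times its expected bound. The overall success probability is at least $0.7$. Since $J$ is bounded and $D\asymp n^{(1-\gamma)/2}$, the stated costs follow. At $\gamma=1$, use Theorem 5.1 for both kinds of pass.

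If $p>2$, the draws have a uniformly bounded moment of order greater than two. Their sample variance is then uniformly consistent, and (2) controls the truncation error in the variance. The same argument applies.

**Lower bounds.** Take $\sigma=2$ in Theorem 5.3. The limiting posteriors are at Wasserstein-1 distance $\sqrt{2/\pi}>2\varepsilon$, and their variances differ by $3$. For large $n$, no output is correct for both rules. Success probability $2/3$ on each would force the outputs to differ with probability at least $1/3$, contradicting (iii).

For causal passes, use the $p=\infty$ construction. It satisfies $(H_p)$ with constant $16\sqrt p$ for every finite $p$. ∎

### B.5 Proof of Proposition 5.5

Let $\beta_1,\beta_2,\dots$ be independent and uniform on $(0,1)$. The grids

$$G_j=\{(i+\beta_j)2^{-j}:0\le i<2^j\}$$

are almost surely disjoint. Given a context, let $j^*$ be the least $j$ for which $G_j$ contains none of its labels, and put

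$$g=\frac{1+\sum_iw_i\mathbf 1\{y_i\le1/2\}}{2+\sum_iw_i}.$$

The prediction spreads mass $g$ uniformly over the lower half of $G_{j^*}$ and mass $1-g$ over its upper half. The first rule uses $w_i=1$. The second uses $w_i=w:=2\sigma^2-1$ for labels in $\bigcup_{j>2n}G_j$, and $w_i=1$ otherwise. Both rules are row-invariant. For the observed context, take $y_k$ alternately the least and the greatest point of $G_k$, so that $g_n\to1/2$.

**(i)** Along a rollout, $Y_k\in G_k$. Hence

$$\Delta_k=\alpha_k\big(\mathbf 1\{Y_k\le1/2\}-g_{k-1}\big),\qquad\alpha_k=\frac{w_k}{2+\sum_{i\le k}w_i}\le\frac wk .$$

This is a martingale with $k\alpha_k\to1$. After time $2n$ it is a Pólya urn, so $0<\tilde g<1$ almost surely. Thus (1) holds with $V=\tilde g(1-\tilde g)$.

The predictive CDF at time $k$ is within $2^{-k}$ of the CDF with densities $2g_k$ and $2(1-g_k)$ on the two halves of $[0,1]$. The latter is affine in $g_k$. So the drift at every threshold is summable, and the limiting CDF is continuous. The Kolmogorov distance between times $j<k$ is at most $|g_k-g_j|+2^{1-j}$. Lemma A.1 gives the required moment bounds.

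**(ii)** Uniformly in $k\ge n$, $\mathbb E[g_k(1-g_k)]\to1/4$. The quantity $n\sum_{k>n}\alpha_k^2$ tends to $1$ for the first rule. For the second it tends to

$$\frac12+\int_0^\infty\frac{w^2}{(2+wt)^2}\,dt=\frac{1+w}2=\sigma^2 .$$

Orthogonality of martingale increments gives the two variances.

**(iii)** Before its $t$-th pass, give the algorithm $\beta_1,\dots,\beta_{n+t-1}$. Inductively, these determine everything it has seen from the rule. Its finite context is therefore independent of the later shifts, and almost surely avoids every $G_j$ with $j\ge n+t$.

For each prefix we then have $j^*\le n+t$, and for $t\le n$ all weights equal one. The two rules return the same answer, determined by $\beta_1,\dots,\beta_{n+t}$. This completes the induction. ∎
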